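# Kolmogorov's Superposition Theorem for Hypercomplex-Valued Neural Networks: The Exact Number of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov's theorem represents every continuous function of $N$ real variables with $2N+1$ neurons, of which only the activation function depends on the target. We ask how many neurons are needed when inputs, outputs, and weights lie in an $n$-dimensional hypercomplex algebra and the activation function is split. Working component by component gives $2nN+1$. We show that the answer is exactly $2N+2$ for every non-degenerate algebra of dimension $n\ge3$ in which the product of two basis elements is a multiple of a basis element. This covers the quaternions, tessarines, octonions, and all non-degenerate Clifford algebras with at least two generators. For the complex numbers the answer is $2N+1$ or $2N+2$, and it is $3$ when $N=1$. For an arbitrary hypercomplex algebra, we determine it up to an additive constant.

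## 1 Introduction

Two classical theorems describe what neural networks can compute. Cybenko's theorem [2] fixes the activation function and approximates a continuous function by letting the number of neurons grow. Kolmogorov's theorem [6] fixes the number of neurons at $2N+1$, where $N$ is the number of inputs. It feeds them with fixed nonlinear functions of the input, and it represents the target exactly by adapting the activation function.

The first theorem is well understood over hypercomplex algebras. Vital, Vieira, and Valle [17] introduced non-degenerate algebras and stated a universal approximation theorem for their networks with split activation functions. Its proof appeared in [16]. That proof treats one component at a time, and it works equally well with real output weights. The second theorem has inspired complex- and Clifford-valued architectures [18, 19], but we know of no hypercomplex counterpart of the number $2N+1$.

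This paper asks for that number for the neurons of [17]. Treating one component at a time requires $2nN+1$ neurons in dimension $n$, and this is optimal for real output weights. Hypercomplex output weights turn out to remove the factor $n$. For the usual non-degenerate algebras of dimension at least three, **$2N+2$ neurons suffice and $2N+1$ do not** (Theorem 4). For the quaternions, for example, the count drops from $8N+1$ to $2N+2$. The degenerate algebra of dual numbers gains nothing.

Section 2 introduces the algebras and the networks. Section 3 collects the known superposition theorems. Section 4 proves the upper bound and the lower bound and then deduces the main theorem. Section 5 discusses the result and its limits.

## 2 A brief review of hypercomplex algebras and split networks

A hypercomplex algebra $\mathbb H$ is a real vector space with a basis $\boldsymbol i_0=1,\boldsymbol i_1,\dots,\boldsymbol i_{n-1}$ and a bilinear product for which $1$ is a two-sided identity. Associativity is not assumed. We always take $n=\dim\mathbb H\ge2$ and identify $\mathbb H$ with $\mathbb R^n$. The product is encoded by $n\times n$ matrices $B_0,\dots,B_{n-1}$ through
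$$\boldsymbol i_g\boldsymbol i_j=\sum_{h=0}^{n-1}(B_h)_{gj}\,\boldsymbol i_h .$$
Following [17], $\mathbb H$ is *non-degenerate* if every $B_h$ is invertible. We call $\mathbb H$ *monomial* if every $\boldsymbol i_g\boldsymbol i_j$ is a real multiple of a basis element.

**Example 1.** Suppose that the basis is indexed by a group and that $\boldsymbol i_g\boldsymbol i_j$ is always a nonzero multiple of $\boldsymbol i_{gj}$. Then $\mathbb H$ is monomial and non-degenerate. This covers the complex and hyperbolic numbers, quaternions, hyperbolic quaternions, tessarines, the Klein four-group algebra, the octonions and their Cayley–Dickson successors, and the Clifford algebras $C\ell_{p,q}$.

The split function associated with $\psi:\mathbb R\to\mathbb R$ is $\psi_{\mathbb H}(\sum_jx_j\boldsymbol i_j)=\sum_j\psi(x_j)\boldsymbol i_j$. We consider networks
$$\mathcal N(\boldsymbol x)=\sum_{k=1}^M\alpha_k\,\psi_{\mathbb H}\big(\Phi_k(\boldsymbol x)\big),\qquad \alpha_k\in\mathbb H. \tag{1}$$
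The multilayer perceptron of [17] is the case $\Phi_k(\boldsymbol x)=\boldsymbol y_k^T\boldsymbol x+\theta_k$.

**Definition 1 (Superposition number).** Let $K$ be the unit cube of $\mathbb H^N$. We denote by $M_{\mathbb H}(N)$ the least $M$ for which there are weights $\alpha_k$ and continuous maps $\Phi_k:K\to\mathbb H$ such that every continuous $f:K\to\mathbb H$ has the form (1) for some continuous $\psi$.

Only $\psi$ may depend on $f$. By rescaling and Tietze's theorem, every compact set with nonempty interior gives the same number.

## 3 Some Superposition Theorems from the Literature

Throughout, a compactum is a compact subset of a Euclidean space, and $\dim$ denotes its topological dimension.

**Definition 2 (Basic system).** Let $X$ be a compactum. Vectors $w_1,\dots,w_r\in\mathbb R^n$ and continuous *inner functions* $\phi_1,\dots,\phi_r:X\to\mathbb R$ form a *basic system* if every continuous $f:X\to\mathbb R^n$ can be written as
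$$f(x)=\sum_{l=1}^r g_l(\phi_l(x))\,w_l \tag{2}$$
with continuous $g_l:\mathbb R\to\mathbb R$. For a set $I$ of indices we write $\phi_I=(\phi_l)_{l\in I}$.

### 3.1 Real-valued case

**Theorem 1 (Kolmogorov [6], Ostrand [10], Sternfeld [14]).** *Let $n=1$ and $\dim X=d\ge2$. Then $X$ carries a basic system with $2d+1$ terms, and none with fewer.*

Kahane [5] showed that generic inner functions work in Kolmogorov's theorem. Sternfeld [13, 15] showed that fewer terms suffice if the inner functions may take values in one-dimensional spaces other than $\mathbb R$, such as dendrites. That discovery is the closest precursor of Section 4.1.

### 3.2 Vector-valued case

We use three elementary facts about basic systems.

- By the open mapping theorem, there is a constant $C$ such that (2) can be solved with $\|g_l\|_\infty\le C\|f\|_\infty$.
- A basic system remains basic on a closed subset of $X$, and after passing to a quotient of $\mathbb R^n$.
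- If $X$ has more than one point, terms with $w_l=0$ or with constant $\phi_l$ can be dropped. Indeed, the remaining vectors must span $\mathbb R^n$, so they absorb constants.

Let $\dim X\ge d\ge2$. By Theorem 1, every linear functional $\lambda\ne0$ satisfies
$$\#\{l:\lambda(w_l)\neq0\}\ge2d+1. \tag{3}$$
Any $n-1$ vectors are annihilated by some such $\lambda$. Hence
$$r\ge2d+n, \tag{4}$$
and if equality holds, then any $n$ of the $w_l$ are linearly independent.

### 3.3 Hypercomplex-valued case

Writing $\Phi_k=\sum_j\phi_{kj}\boldsymbol i_j$ turns (1) into a sum (2) with the $nM$ vectors $\alpha_k\boldsymbol i_j$. Conversely, take any basic system with these vectors. After adding constants, its inner functions have disjoint ranges, and then one function $\psi$ can play the role of all the $g_l$. The use of a single outer function goes back to Lorentz [7].

Thus $M_{\mathbb H}(N)$ is the least $M$ for which some family $(\alpha_k\boldsymbol i_j)$ belongs to a basic system on the cube of dimension $d=nN$. Taking $\alpha_k=1$ and applying Theorem 1 gives
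$$M_{\mathbb H}(N)\le2nN+1. \tag{5}$$
Applying (3) to the real part shows that real weights $\alpha_k$ cannot improve on (5).

## 4 Superposition Theorem for Hypercomplex-Valued Neural Networks

### 4.1 Coupled Inner Functions

In Kolmogorov's construction, up to $d$ terms are wrong at any given point, and the others must outvote them. We couple the inner functions in pairs so that, where a pair is wrong, its two errors cancel. In the language of coding theory, errors become erasures.

Let $\Gamma\subset\mathbb R^2$ be a finite union of segments, none of them horizontal or vertical. We regard $\Gamma$ as a bipartite graph. Its vertices form two disjoint copies of $\mathbb R$, and each point $(s,t)\in\Gamma$ is an edge joining the abscissa $s$ to the ordinate $t$. Every vertex has finite degree. The paths of this graph are the classical arrays of the theory of basic planar sets; see [12].

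Fix an integer $L\ge1$. We use the following terms.

- $\Gamma$ is *sparse* if its graph has no cycle of length at most $2L+1$.
- A point of $\Gamma$ is *regular* if $\Gamma$ coincides with a line near it.
- A point of $\Gamma$ is *typical* if all edges within graph distance $2L+1$ of it are regular.

All but finitely many points are regular, and therefore all but finitely many are typical.

**Lemma 1.** *If $\Gamma$ is sparse and $q$ is typical, there are arbitrarily short segments $J$ with endpoint $q$ such that $J\cap\Gamma=\{q\}$ and $\Gamma\cup J$ is sparse.*

*Proof.* Let $q=(s_0,t_0)$, let $m$ be the slope of $\Gamma$ at $q$, and put $J_\varepsilon=\{q+\tau(1,2m):0\le\tau\le\varepsilon\}$. For small $\varepsilon$ we have $J_\varepsilon\cap\Gamma=\{q\}$.

Consider paths in the graph of $\Gamma$, of length between $1$ and $2L$, whose two ends are coordinates of points of $J_\varepsilon$. We claim that, for small $\varepsilon$, each such path is a single edge lying on the line of slope $m$ through $q$.

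Otherwise, as $\varepsilon\to0$, a sequence of counterexamples of one fixed length converges edge by edge to a walk with both ends in $\{s_0,t_0\}$. The edges of this walk are regular. Distinct points sharing a coordinate cannot converge to the same regular point, so the walk never uses an edge twice in succession. Since $\Gamma$ is sparse, the walk consists of the edge $q$ alone. The counterexamples are therefore single edges tending to $q$, and eventually they lie on the line. This proves the claim.

Distinct points of $J_\varepsilon$ share no coordinate. By the claim, a new cycle of length at most $2L+1$ must alternate between $J_\varepsilon\setminus\{q\}$ and the line of slope $m$. Two such steps lead from the abscissa $s_0+\tau$, with $\tau>0$, to $s_0+2\tau$. Such a walk cannot close. ∎

**Lemma 2.** *Let $\Gamma$ be sparse, and let $p_1,\dots,p_e$ be typical points at mutual graph distance greater than $2L+1$. Let $W_j$ be a neighborhood of $p_j$ in $\Gamma$. There is a constant $\Lambda>0$ with the following property. For all $c_1,\dots,c_e\in[-1,1]^2$ there are $\Lambda$-Lipschitz functions $g,g':\mathbb R\to[-1,1]$ such that $G(s,t)=(g(s),g'(t))$ satisfies $G(p_j)=c_j$, and every $p=(s,t)\in\Gamma$ satisfies one of these conditions:*

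- *$|g(s)+g'(t)|\le1/L$;*
- *for some $j$, we have $p\in W_j$ and $G(p)=\chi c_j$ with $0\le\chi\le1$.*

*Proof.* The *depth* of a vertex is its graph distance from the nearest endpoint of an edge $p_j$. The edges having an endpoint of depth less than $L$ form disjoint finite trees, one around each $p_j$. These edges are regular. Working outwards from $p_j$, choose numbers $m_v\ne0$ such that
$$\tau\mapsto(v+m_v\tau,\ v'+m_{v'}\tau)$$
parametrizes $\Gamma$ near each tree edge $(v,v')$.

For a vertex $v$ of depth $k$ in the $j$th tree, put $\gamma_v=(-1)^k(1-k/L)c$. Here $c$ is the first or second coordinate of $c_j$, according as $v$ is closer in the tree to the abscissa or to the ordinate of $p_j$. On the two copies of $\mathbb R$, define $g$ and $g'$ to equal $(1-|\tau|/\delta)\gamma_v$ at $v+m_v\tau$ for $|\tau|\le\delta$, and to vanish elsewhere.

Choose $\delta$ so small that these intervals are disjoint and that the arc $|\tau|\le\delta$ through $p_j$ lies in $W_j$. By compactness, we may also require that every point of $\Gamma$ with a coordinate in the interval of a vertex of depth less than $L$ lies on one of the parametrized arcs. This choice does not depend on the $c_j$, so it determines $\Lambda$.

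On the arc through $p_j$ we have $G=(1-|\tau|/\delta)c_j$. On every other arc, $|\gamma_v+\gamma_{v'}|\le1/L$. On the rest of $\Gamma$, $G=0$. ∎

In the next statement and its proof, $\mathbb R^2$ carries the maximum norm.

**Proposition 1.** *Let $K\subset\mathbb R^d$ be compact, $R\ge2$, and $\theta>0$. There are continuous maps $\pi_1,\dots,\pi_R:K\to\mathbb R^2$ with the following property. For all continuous $u_1,\dots,u_R:K\to[-1,1]^2$ there are maps $G_b(s,t)=(g_b(s),g_b'(t))$, with continuous $g_b,g'_b:\mathbb R\to[-1,1]$, such that at every $x\in K$:*

*(a) $G_b(\pi_b(x))$ is within $\theta$ of $u_b(x)$ for all but at most $d$ indices $b$;*

*(b) for every $b$, $G_b(\pi_b(x))$ is within $\theta$ of a point $\chi u_b(x)$ with $0\le\chi\le1$, or of a point $(z,-z)$ with $|z|\le1$.*

*Proof.* Fix $L\ge2/\theta$. We use Kolmogorov's families of cubes. Given $\eta>0$ and $b\in\{1,\dots,R\}$, delete from $\mathbb R$ the open intervals $\eta\,(Rj+b-1,Rj+b)$, $j\in\mathbb Z$. Products of the remaining intervals are disjoint closed cubes. Let $\mathcal Q_b$ consist of their nonempty intersections with $K$. Each real number is deleted for at most one $b$, so each $x\in K$ is missed by at most $d$ families.

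We construct the maps in stages. At every stage, $\pi_b$ takes values in a sparse set $\Gamma_b$. Initially $\Gamma_b$ is one segment and $\pi_b$ is constant.

*Stage $k$.* A tolerance $\varepsilon_k>0$ is given. Cover each $\Gamma_b$ by finitely many open balls $D$ of diameter less than $\varepsilon_k$, such that $D\cap\Gamma_b$ is star-shaped about the center of $D$. Take $\eta$ so small that, for every $b$, the sets $Q\in\mathcal Q_b$ have disjoint open neighborhoods $U_Q$ in $K$, each of diameter less than $1/k$ and each mapped by $\pi_b$ into one ball $D_Q$. Let $z_Q$ be the center of $D_Q$.

Fix $b$. Using Lemma 1 repeatedly, attach for each $Q\in\mathcal Q_b$ a segment $J_Q\subset D_Q$ at a point $q_Q$ of the old set $\Gamma_b$. In the enlarged sparse set, choose typical points $p_Q\in W_Q:=J_Q\setminus\{q_Q\}$ at mutual graph distance greater than $2L+1$. Each of these choices has to avoid only finitely many points.

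Let $\beta_Q:K\to[0,3]$ be continuous, equal to $3$ on $Q$, and supported in $U_Q$. For $x\in U_Q$, consider the polygonal path that visits $\pi_b(x),z_Q,q_Q,p_Q$ at times $0,1,2,3$. Replace $\pi_b(x)$ by the point of this path at time $\beta_Q(x)$.

The new map $\pi_b^k$ is continuous, takes values in the enlarged set, and is within $\varepsilon_k$ of the old map. It sends $Q$ to $p_Q$, and only points of $U_Q$ are sent into $W_Q$. Let $\Lambda_k$ be the largest of the $R$ constants supplied by Lemma 2, and set
$$\varepsilon_{k+1}=\min\{\varepsilon_k/2,\ 1/(2L\Lambda_k)\}.$$

*The limit.* The maps $\pi_b^k$ converge uniformly to maps $\pi_b$ with $\|\pi_b-\pi_b^k\|_\infty\le1/(L\Lambda_k)$. Given $u_1,\dots,u_R$, choose $k$ so that they oscillate by at most $1/L$ on sets of diameter $1/k$. Apply Lemma 2 at stage $k$, with $c_Q=u_b(x_Q)$ for some $x_Q\in Q$. Then (a) and (b) hold for $\pi_b^k$ with $1/L$ in place of $\theta$. Passing to $\pi_b$ adds an error of at most $1/L$. ∎

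**Theorem 2.** *Let $K\subset\mathbb R^d$ be compact, and let $w_b,w_b'\in\mathbb R^n$ for $b=1,\dots,R$. Suppose that*
$$\sum_{b\in S}|\lambda(w_b-w_b')|<\sum_{b\notin S}\big(|\lambda(w_b)|+|\lambda(w'_b)|\big) \tag{6}$$
*for every functional $\lambda\neq0$ and every set $S$ of at most $d$ indices. Then these $2R$ vectors are the vectors of a basic system on $K$.*

*Proof.* By compactness, the two sides of (6) differ by at least some $c>0$ whenever $|\lambda|=1$. Put $W=\sum_b(|w_b|+|w'_b|)$ and $\theta=c/(3W)$. As inner functions, take the coordinates of the maps $\pi_b$ in Proposition 1.

Let $T$ be the operator that sends bounded continuous functions $(g_b,g'_b)$ to the sum (2). It is onto if its adjoint is bounded below [11, Theorem 4.13]. So let $\mu$ be an $\mathbb R^n$-valued measure on $K$ of total variation $1$. Write $d\mu=\lambda_x\,d|\mu|$ with $|\lambda_x|=1$.

Let $\sigma_b(x)$ be the vector of signs of $(\lambda_x(w_b),\lambda_x(w_b'))$. Choose continuous $u_b:K\to[-1,1]^2$ with $\int\|u_b-\sigma_b\|_\infty\,d|\mu|\le\theta$, and take $g=(g_b,g_b')_b$ from Proposition 1. Set
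$$e_b(x)=(|w_b|+|w_b'|)\big(\theta+\|u_b(x)-\sigma_b(x)\|_\infty\big).$$
If $b$ satisfies (a) at $x$, the $b$th pair contributes at least $|\lambda_x(w_b)|+|\lambda_x(w_b')|-e_b(x)$ to $\lambda_x(Tg(x))$. By (b), it always contributes at least $-|\lambda_x(w_b-w_b')|-e_b(x)$. Summing and integrating gives $\|T^*\mu\|\ge c-2\theta W=c/3$. ∎

**Corollary 1.** *Suppose that every functional $\lambda\ne0$ is nonzero on more than $d$ of the vectors $w_1,\dots,w_R\in\mathbb R^n$. Then these vectors, each used twice, are the vectors of a basic system on any compact $K\subset\mathbb R^d$. In particular, $2d+2n$ terms always suffice.*

*Proof.* Take $w_b'=w_b$ in (6). For the last assertion, use $d+n$ vectors any $n$ of which are independent. ∎

### 4.2 One More Term Is Necessary

We now show that equality in (4) is impossible when $n\ge3$. The method of mixing coordinates inside a box is due to Sternfeld [14].

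Let $U\subset X$ be nonempty and open. A set $I$ of indices is *free on $U$* if $\phi_I(V)$ has nonempty interior in $\mathbb R^I$ for every nonempty open $V\subset U$. The following lemma gives a weighted form of the inequality that characterizes neighborly centrally symmetric polytopes and $\ell^1$ recovery [8, 3].

**Lemma 3.** *For every basic system and every such $U$, there are numbers $a_1,\dots,a_r\ge0$ such that*
$$\sum_{l\in I}a_l|\lambda(w_l)|<\sum_{l\notin I}a_l|\lambda(w_l)| \tag{7}$$
*for all $\lambda\ne0$ and all sets $I$ that are free on $U$ and have at least two elements.*

*Proof.* A *test* in $V$ is a map $f$ from a nonempty finite subset of $V$ to the closed unit ball of $\mathbb R^n$. An *$a$-solution* of $f$ is a family of functions with $|g_l|\le a_l$ that satisfies (2) on the domain of $f$.

Consider all pairs $(V,a)$, with $V\subset U$ nonempty and open, such that every test in $V$ has an $a$-solution. Such pairs exist by Section 3.2. Fix $\varepsilon>0$ with $2\varepsilon\sum_l|w_l|<1$. Choose a pair for which $\sum_la_l$ exceeds its infimum by less than $\varepsilon$.

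*Claim.* Given a nonempty open $V'\subset V$, an index $l$, and a sign $s$, there is a test in $V'$ each of whose $a$-solutions satisfies $s\,g_l(\phi_l(x))>a_l-2\varepsilon$ at some point $x$ of its domain.

If $a_l<\varepsilon$, any test will do. Otherwise, by the choice of $(V,a)$, some test $f$ in $V'$ has no solution once $a_l$ is lowered by $\varepsilon$. Suppose that both $f$ and $-f$ fail the claim, as witnessed by $a$-solutions $g$ and $\tilde g$. Then $(g-\tilde g)/2$ solves $f$, and its $l$th member is bounded by $a_l-\varepsilon$ at all relevant arguments. This contradiction proves the claim.

Now let $I$ be free with $|I|\ge2$, and let $|\lambda|=1$. Choose an open box inside $\phi_I(V)$. Within it, choose open boxes $P_l$, $l\in I$, whose projections to each axis are pairwise disjoint. For each $l\in I$, apply the claim in $V\cap\phi_I^{-1}(P_l)$, with a sign $s_l$ such that $s_l\lambda(w_l)=|\lambda(w_l)|$. This gives tests with disjoint domains $E_l$.

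For every $\xi\in\prod_{l\in I}\phi_l(E_l)$, pick $x_\xi\in V$ with $\phi_I(x_\xi)=\xi$. Since $|I|\ge2$, these points lie in no $E_l$. We can therefore combine the tests into one test $f$ that also satisfies $\lambda(f(x_\xi))=-1$ for all $\xi$.

Take an $a$-solution of $f$. For some $\xi$ it satisfies $s_lg_l(\xi_l)>a_l-2\varepsilon$ for all $l\in I$. Evaluating at $x_\xi$ gives
$$-1\ge\sum_{l\in I}(a_l-2\varepsilon)|\lambda(w_l)|-\sum_{l\notin I}a_l|\lambda(w_l)|,$$
which implies (7). ∎

A *continuum* is a connected compactum with more than one point. Every nonempty relatively open subset of a continuum contains a continuum [9, Chapter V].

**Lemma 4.** *Suppose that, in a basic system, $\phi_F$ is constant on each of uncountably many pairwise disjoint continua $Y_t$. Then $r-|F|\ge n+2$.*

*Proof.* Otherwise some $\lambda\ne0$ annihilates all but at most two of the $w_l$ with $l\notin F$. There are then continuous functions $\phi,\phi'$ and a constant $C$ such that every continuous $f:X\to[-1,1]$ has the form
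$$f=H+g\circ\phi+g'\circ\phi',\qquad |g|,|g'|\le C,$$
where $H$ takes a constant value $H_t$ on each $Y_t$.

Suppose that uncountably many $Y_t$ contain a continuum on which $\phi$ is constant. Then $\phi'$ maps each of these continua onto a nondegenerate interval, and two of the intervals share two values. This gives four distinct points with $f(x_1)-f(x_2)=f(x_3)-f(x_4)$ for all $f$, which is absurd. The same argument applies to $\phi'$. After discarding countably many $t$, neither function is constant on any subcontinuum of any $Y_t$.

Fix an integer $L>C$. Put $\vartheta_j=\phi$ for odd $j$ and $\vartheta_j=\phi'$ for even $j$. In each $Y_t$ choose two disjoint continua. Inside each of the two, choose a chain of continua $Z_1\supset\dots\supset Z_{2L}$ and open intervals $P_j$ with rational ends such that
$$\vartheta_j(Z_{j+1})\subset P_j\subset\vartheta_j(Z_j)\qquad(1\le j<2L).$$
Some $t\ne t'$ have the same intervals for both chains.

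Use first the first chains of $Y_t$ and $Y_{t'}$. Going down from $j=2L$, select $x_j\in Z_j$, taken in $Y_t$ for odd $j$ and in $Y_{t'}$ for even $j$, so that $\vartheta_j(x_j)=\vartheta_j(x_{j+1})$. Telescoping gives
$$\Big|\sum_{j=1}^{2L}(-1)^jf(x_j)-L(H_{t'}-H_t)\Big|\le2C .$$
The second chains give points $x_j'$ satisfying the same inequality. The four chains are disjoint, so we can choose $f$ with $f(x_j)=(-1)^j$ and $f(x_j')=-(-1)^j$. Then $4L\le4C$, a contradiction. ∎

The next lemma is a form of the obstruction to neighborliness found by McMullen and Shephard [8].

**Lemma 5.** *Let $\lambda_1,\lambda_2,\lambda_3$ be pairwise non-proportional functionals on $\mathbb R^2$. Their kernels cut the circle of lines through the origin into three closed arcs. Let $A_k$ be a finite family of vectors on lines of the arc opposite to $\ker\lambda_k$. Then, for some $k$,*
$$\sum_{v\in A_k}|\lambda_k(v)|\ge\sum_{j\ne k}\sum_{v\in A_j}|\lambda_k(v)|.$$

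*Proof.* Rescale so that $\lambda_1+\lambda_2+\lambda_3=0$, and let $\{i,j,k\}=\{1,2,3\}$. The product $\lambda_i\lambda_j$ is negative on $\ker\lambda_k\setminus\{0\}$, so it is nonnegative on the opposite arc. Hence $|\lambda_k|=|\lambda_i|+|\lambda_j|$ on $A_k$. The three left sides and the three right sides therefore have the same total. ∎

We also need a fact from dimension theory [4, Chapter VI]. Every compactum of dimension $e\ge1$ contains an $e$-dimensional *Cantor manifold*, that is, an $e$-dimensional continuum that no closed set of dimension at most $e-2$ separates. Every nonempty open subset of such a manifold has dimension $e$.

**Theorem 3.** *If $n\ge3$ and $\dim X\ge d\ge2$, then every basic system on $X$ has $r\ge2d+n+1$.*

*Proof.* By passing to a quotient that annihilates $n-3$ of the vectors, we may assume that $n=3$. Take a counterexample with the least possible $d\ge2$. By (4), $r=2d+3$ and any three of the $w_l$ are independent.

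We may assume that $X$ is a Cantor manifold. Choose a nonempty open $U\subset X$ that minimizes the number of sets $I$ for which $\phi_I(\overline U)$ has nonempty interior. All these sets are free on $U$, because every nonempty open $V\subset U$ contains the closure of another such set. Fix weights $a_l$ as in Lemma 3.

**Step 1. Finding free sets.** *For every ordering of the indices there is a free set of $d$ elements whose positions $p_1<\dots<p_d$ satisfy*
$$p_1=1,\qquad p_k\le2k-2\quad(2\le k\le d-1),\qquad p_d\le2d-1. \tag{8}$$

Scan the indices in order, accepting some of them. Let $F$ be the set scanned so far, $I\subset F$ the set accepted, and $k=|I|$. We maintain the following invariant: for a non-meager set of $t\in\mathbb R^I$, there is a compactum $Y_t\subset\overline U\cap\phi_I^{-1}(t)$ of dimension at least $d-k$ on which $\phi_F$ is constant. Initially $\mathbb R^I$ is a point and $Y_t=\overline U$.

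While $k<d$, we may take the $Y_t$ to be Cantor manifolds. Let $l$ be the next index. If $\phi_l$ is constant on $Y_t$ for a non-meager set of $t$, reject $l$.

Otherwise, one open interval $P$ with rational ends lies in $\phi_l(Y_t)$ for a non-meager set $T$ of values $t$. In this case accept $l$. For $(t,s)\in T\times P$, the set $Y_t\cap\phi_l^{-1}(s)$ separates $Y_t$, so it has dimension at least $d-k-1$. The set $T\times P$ is non-meager by the Kuratowski–Ulam theorem. Thus the invariant is preserved.

As long as $k<d$, the terms outside $F$ form a basic system on $Y_t$. This bounds $|F|$:

- If $k=0$, then (4) gives $F=\emptyset$.
- If $1\le k\le d-2$, the minimality of $d$ gives $r-|F|\ge2(d-k)+4$, so $|F|\le2k-1$.
- If $k=d-1$, there are uncountably many disjoint $Y_t$, and Lemma 4 gives $|F|\le2d-2$.

Hence the scan reaches $k=d$, at positions satisfying (8). At that moment $\phi_I(\overline U)$ is compact and non-meager. It has nonempty interior, so $I$ is free.

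**Step 2. The case $d=2$.** Here $r=7$. By (8), for distinct $l,m,m'$ at least one of $\{l,m\}$ and $\{l,m'\}$ is free. The non-free pairs are therefore disjoint. Relabel so that every pair is free except possibly the *marked* pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$.

For an index $o$, project to the plane $\mathbb R^3/\mathbb Rw_o$. The other six vectors span distinct lines, which have a cyclic order, the *view from $o$*. There are two ways to split these lines into three pairs of neighbors. By (7) and Lemma 5, applied to the vectors $a_lw_l$, each splitting contains a marked pair.

If $o\ne7$, only two marked pairs are present. They must lie in different splittings, so both are pairs of neighbors.

Now $1$ and $2$ are neighbors in the view from $o$ exactly when the sign of
$$\det(w_o,w_m,w_1)\det(w_o,w_m,w_2)$$
is the same for all $m\notin\{o,1,2\}$. This sign is symmetric in $o$ and $m$, and it is independent of $m$ for $o=3,4,5,6$. It is therefore the same for all distinct $o,m\in\{3,\dots,7\}$.

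Thus $1$ and $2$ are neighbors in the view from $7$, and the same holds for the other marked pairs. The three marked pairs then form one splitting of this view, and the other splitting contains none of them. This is a contradiction.

**Step 3. An inequality for $d\ge3$.** Project along one of the vectors. This leaves $2d+2$ pairwise non-parallel vectors in the plane, which we still call $w_m$. For each of their indices $h$, put
$$y^h_m=a_m|\det(w_h,w_m)|,$$
and let $z_1\le\dots\le z_{2d+1}$ be these numbers for $m\ne h$.

Apply Step 1 with the indices in decreasing order of $y^h_m$, placing last the two indices whose vectors are annihilated. By (7), the entries in positions $1,2,4,\dots,2d-4,2d-1$ carry less than half of the total. Comparing positions $2j$ and $2j+1$ for $1\le j\le d-2$, we obtain
$$z_{2d+1}+z_3<z_1+z_2+z_4. \tag{9}$$

**Step 4. The case $d=3$.** Label the eight lines cyclically by $\mathbb Z_8$. By Step 3, $z_7+z_6+z_3$ is less than half of the total. So no pair carries half of the total at $h$, and a triple that carries at least half lies in
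$$F_h=\{m:y^h_m>z_3\},\qquad |F_h|\le4.$$

Apply Lemma 5 to $\{h,h+1\}$, $\{h+2,h+3,h+4\}$, $\{h+5,h+6,h+7\}$. As kernels take the lines $h+4$ and $h+1$, together with either $h-1$ or $h$. We obtain
$$\{h+2,h+3,h+4\}\subset F_{h-1}\cap F_h\quad\text{or}\quad\{h+5,h+6,h+7\}\subset F_{h+1}. \tag{10}$$

Call $h$ *forward* if $F_h$ contains $h+2,h+3,h+4$, and *backward* if it contains $h-2,h-3,h-4$. No index is both. By (10), if $h$ is not forward, then $h+1$ is backward. Hence all indices are forward or all are backward. Reversing the labels if necessary, assume that all are forward.

The first alternative in (10) then always holds, so $F_h=\{h+2,\dots,h+5\}$. In particular $y^h_{h+2}>y^h_{h-2}$ for every $h$. But the products of the two sides over $h\in\mathbb Z_8$ are equal, a contradiction.

**Step 5. The case $d\ge4$.** Let $N_h$ be a set of three indices giving $z_1,z_2,z_3$. For distinct indices different from $h$, inequality (9) implies:

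(i) $y_k^h<y_i^h+y_j^h$, unless both $i$ and $j$ belong to $N_h$;

(ii) if $j\in N_h$, then $y_i^h+y_j^h$ is less than the sum of any three other values.

Select nine of the lines and label them cyclically by $\mathbb Z_9$. Call $i$ *short* if $i$ and $i+3$ belong to $N_{i+1}\cap N_{i+2}$.

At least one of $i,i+3,i+6$ is short. Otherwise each gap between them contains an index $h$ for which $N_h$ misses an end of the gap. Taking these three lines as kernels, (i) contradicts Lemma 5 for the three singletons.

There is thus a short index in each residue class modulo $3$, and two of these differ by $1$ or $2$. After rotating the labels, they are $0,1$ or $0,2$.

If $0$ and $1$ are short, then $N_2$ contains $0,1,3,4$, which is impossible. If $0$ and $2$ are short, then $2\in N_4$, $3\in N_1$, and $5\in N_3$. By (ii),
$$y^4_1+y^4_2<y^4_3+y^4_5+y^4_6,\qquad y^1_3+y^1_4<y^1_2+y^1_5+y^1_6,\qquad y^3_5+y^3_6<y^3_1+y^3_2+y^3_4 .$$
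This contradicts Lemma 5 for $\{1,2\},\{3,4\},\{5,6\}$, with the lines $4,1,3$ as kernels. ∎

**Remark 1.** Some dependence among the inner functions, as in Section 4.1, cannot be avoided. Suppose that $n,d\ge2$ and that every set of $d$ indices is free. Project to a plane and perturb the $w_l$ to be pairwise non-parallel, which is allowed because surjectivity is an open condition. If $r\le3d$, the vectors split into three arcs of at most $d$ elements, contradicting Lemmas 3 and 5. Such inner functions therefore require more than $3N$ neurons.

### 4.3 The Superposition Number of a Hypercomplex Algebra

It remains to realize the vectors of Corollary 1 by hypercomplex weights. This is where non-degeneracy enters. The determinant argument is in the spirit of one used by Arsovski [1].

**Lemma 6.** *Let $\mathbb H$ be monomial and non-degenerate. For every $m$ there are $\alpha_1,\dots,\alpha_m\in\mathbb H$ such that any $n$ of the $mn$ vectors $\alpha_k\boldsymbol i_j$ are linearly independent.*

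*Proof.* The $n$ matrices $B_h$ are invertible and have disjoint supports. Hence each has exactly one nonzero entry in every row and every column.

Regard the coordinates $\alpha_{kg}$ of the $\alpha_k$ as variables, and form the matrix with columns $\alpha_k\boldsymbol i_j$. Its entry in row $h$ and column $(k,j)$ is $\sum_g\alpha_{kg}(B_h)_{gj}$, a nonzero multiple of a single variable. No variable occurs twice in a row or in a column.

Every square submatrix has a nonzero polynomial as its determinant, by induction on its size. Indeed, if a variable occurs $e\ge1$ times in it, the coefficient of the $e$th power of that variable is a nonzero multiple of the complementary minor. Now choose real values at which none of these finitely many polynomials vanishes. ∎

For an arbitrary hypercomplex algebra, define
$$\rho(\mathbb H)=\min_{\lambda\ne0}\#\{j:\lambda(\mathbb H\,\boldsymbol i_j)\ne\{0\}\}.$$
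This is the least number of nonzero columns in a nontrivial linear combination of $B_0,\dots,B_{n-1}$. Since $\mathbb H\boldsymbol i_0=\mathbb H$, we have $1\le\rho(\mathbb H)\le n$. We can now state the main result.

**Theorem 4.** *Let $\mathbb H$ be a hypercomplex algebra of dimension $n\ge2$, and let $N\ge1$.*

1. *If $\mathbb H$ is monomial and non-degenerate and $n\ge3$, then*
$$M_{\mathbb H}(N)=2N+2.$$
*No algebra of dimension $n\ge3$ has a smaller value.*
2. *If $\mathbb H$ is monomial and non-degenerate and $n=2$, then $2N+1\le M_{\mathbb H}(N)\le2N+2$. Moreover, $M_{\mathbb C}(1)=3$.*
3. *For every $\mathbb H$,*
$$\frac{2nN}{\rho(\mathbb H)}<M_{\mathbb H}(N)\le\frac{2nN}{\rho(\mathbb H)}+2n.$$

*Proof.* We use Section 3.3, with $d=nN$ and $r=nM$. Inequality (4) gives $M\ge2N+1$. For $n\ge3$, Theorem 3 gives $nM>n(2N+1)$, so $M\ge2N+2$.

If $\mathbb H$ is monomial and non-degenerate, take $m=N+1$ weights from Lemma 6. A nonzero functional vanishes on at most $n-1$ of the $d+n$ vectors $\alpha_k\boldsymbol i_j$. By Corollary 1, using each weight twice gives $M_{\mathbb H}(N)\le2N+2$.

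For $\mathbb H=\mathbb C$ and $N=1$, take the weights $6+\boldsymbol i$, $6-\boldsymbol i$, and $3+3\boldsymbol i$. Arrange their six vectors in the four pairs
$$\big((6,1),(6,-1)\big),\quad\big((1,6),(-1,6)\big),\quad\big((3,3),0\big),\quad\big((-3,3),0\big).$$
Let $s,t$ be the absolute values of the two coordinates of $\lambda\neq0$. It suffices to check (6) for $|S|=2$. Up to exchanging $s$ and $t$, it follows from
$$\begin{aligned}2s+2t&<6\max(s,t),\\ 6\max(s,t)&<2\max(6s,t)+2\max(s,6t),\\ 2t+6\min(s,t)&<2\max(s,6t).\end{aligned}$$
All three hold, so Theorem 2 gives $M_{\mathbb C}(1)\le3$.

For part 3, write $\rho=\rho(\mathbb H)$. Some $\lambda\ne0$ is nonzero on at most $\rho M$ of the vectors $\alpha_k\boldsymbol i_j$, so (3) gives $\rho M>2d$.

Conversely, take $m=\lfloor d/\rho\rfloor+n$ weights, any $n$ of which are linearly independent. Given $\lambda\ne0$, at least $\rho$ of the functionals $\alpha\mapsto\lambda(\alpha\boldsymbol i_j)$ are nonzero, and each of them vanishes on at most $n-1$ weights. Hence $\lambda$ is nonzero on at least $\rho(m-n+1)>d$ vectors. Corollary 1 gives $M_{\mathbb H}(N)\le2m$. ∎

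**Example 2.** For the dual numbers, the real part vanishes on $\mathbb H\boldsymbol i$, so $\rho=1$. Part 3 and (5) give exactly $4N+1$ neurons.

More generally, take a Clifford algebra with $e$ generators of square zero. The basis elements containing none of these generators are invertible. For every other basis element $\boldsymbol i_j$, the real part vanishes on $\mathbb H\boldsymbol i_j$. Hence $\rho=n/2^e$ and $M_{\mathbb H}(N)=2^{e+1}N+O(1)$. Each degenerate generator doubles the leading term.

**Example 3.** Non-degeneracy alone does not suffice in part 1. Give $\mathbb R^3$ the componentwise product and the basis $(1,1,1)$, $(0,1,2)$, $(1,3,0)$. The dual basis vectors are proportional to $(-6,2,-1)$, $(3,-1,-2)$, $(1,-2,1)$. They have no zero entries, so the algebra is non-degenerate. However, the first coordinate vanishes on $\mathbb H\boldsymbol i_1$. Thus $\rho\le2$ and $M_{\mathbb H}(N)>3N$.

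## 5 Concluding Remarks

The universal approximation theorem of [16, 17] gives the same conclusion for all non-degenerate algebras, and for real and hypercomplex output weights alike. Counting the neurons in an exact representation separates these cases:

1. Hypercomplex output weights have a provable advantage. For monomial non-degenerate algebras of dimension $n\ge3$, they reduce the optimal count from $2nN+1$ to $2N+2$, which does not depend on $n$.
2. Kolmogorov's number $2N+1$ fails for every algebra of dimension at least three. This holds for arbitrary continuous inner functions, even if each component of each neuron has its own activation function.
3. For every algebra, the growth rate of the count can be read off from the same matrices $B_h$ that define non-degeneracy.

The results have two limits. For the complex numbers and $N\ge2$, we have not decided between $2N+1$ and $2N+2$. Also, our inner functions are general continuous functions, as in Theorem 1. We do not claim that they can be taken to be sums of functions of one variable, as in Kolmogorov's original formula.

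## References

1. Arsovski, B.: A proof of Snevily's conjecture. Israel J. Math. **182**, 505–508 (2011)
2. Cybenko, G.: Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems **2**, 303–314 (1989)
3. Donoho, D.L.: Neighborly polytopes and sparse solutions of underdetermined linear equations. Technical report, Stanford University (2005)
4. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press (1941)
5. Kahane, J.-P.: Sur le théorème de superposition de Kolmogorov. J. Approx. Theory **13**, 229–234 (1975)
6. Kolmogorov, A.N.: On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Dokl. Akad. Nauk SSSR **114**, 953–956 (1957)
7. Lorentz, G.G.: Metric entropy, widths, and superpositions of functions. Amer. Math. Monthly **69**, 469–485 (1962)
8. McMullen, P., Shephard, G.C.: Diagrams for centrally symmetric polytopes. Mathematika **15**, 123–138 (1968)
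9. Nadler, S.B.: Continuum Theory: An Introduction. Marcel Dekker (1992)
10. Ostrand, P.A.: Dimension of metric spaces and Hilbert's problem 13. Bull. Amer. Math. Soc. **71**, 619–622 (1965)
11. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill (1991)
12. Skopenkov, A.: Basic embeddings and Hilbert's 13th problem. arXiv:1003.1586 (2010)
13. Sternfeld, Y.: Linear superpositions with mappings which lower dimension. Trans. Amer. Math. Soc. **277**, 529–543 (1983)
14. Sternfeld, Y.: Dimension, superposition of functions and separation of points, in compact metric spaces. Israel J. Math. **50**, 13–53 (1985)
15. Sternfeld, Y.: Mappings in dendrites and dimension. Houston J. Math. **19**, 483–497 (1993)
16. Valle, M.E., Vital, W.L., Vieira, G.: Universal approximation theorem for vector- and hypercomplex-valued neural networks. arXiv:2401.02277 (2024)
17. Vital, W.L., Vieira, G., Valle, M.E.: Extending the universal approximation theorem for a broad class of hypercomplex-valued neural networks. arXiv:2209.02456 (2022)
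18. Wolff, M., Alesiani, F., Duhme, C., Jiang, X.: Clifford Kolmogorov-Arnold networks. arXiv:2602.05977 (2026)
19. Wolff, M., Eilers, F., Jiang, X.: CVKAN: Complex-valued Kolmogorov-Arnold networks. arXiv:2502.02417 (2025)
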